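# How Faithful Can a Trainable Ranking Metric Be? A Tight Dimension Threshold for Top-k Architecture Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranker in Neural Architecture Search (NAS) is judged by the best of the $k$ architectures that it shortlists out of $n$. It is trained and assessed through some other metric, such as NDCG or Kendall's tau. We determine how closely such a metric can track the search goal, assuming only that it is concave in a $d$-dimensional ranker output. A sampling metric with $d=n$ tracks the goal within a factor $1-1/e$. We prove that, for large $k$ and $n\ge k^3$, any constant improvement requires $d=n^{\Omega(\sqrt k)}$. This is tight, since dimension $n^{O(\sqrt k)}$ attains every constant factor below one. Moreover, for $n\ge k^9$, no metric of dimension $2^{\sqrt k}$ can even rate all perfectly solvable tasks above all tasks whose best success probability is at most $1-1/e+\varepsilon$. The bounds need no assumption on symmetry, smoothness or computational hardness.

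## 1 Introduction

Predictor-based NAS ranks a large search space, fully trains the first $k$ architectures, and keeps the best. Rankers are rarely trained on this goal directly, so the choice of a substitute metric is central.

Zhang et al. (2021) argued that Kendall's tau is a poor substitute and proposed NDCG, which their algorithm AceNAS optimizes. Their argument asks three things of a metric: a high value should certify a good shortlist, a good shortlist should earn a high value, and the metric should be trainable. Their guarantees cover the first two only partly. The first needs $k>(n+1)-(n+1)^\nu$ when NDCG is at least $\nu$, which for fixed $\nu<1$ is almost the whole space. The second is an average over random rankers.

This leaves the underlying question open: *how well can any metric meet the three requirements together?*

We take trainable to mean concave in the ranker's output. This includes every convex loss with its sign reversed. It also includes NDCG and Kendall's tau, extended linearly to randomized rankings. The first two requirements combine into one number, which we call *fidelity*.

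One might expect fidelity to improve steadily as the output grows from scores to pairs, triples and beyond. For large budgets it does not. Our contributions are:

- **A tight threshold.** For $d\ge n$, the best fidelity tends to $1-1/e$ exactly when $d=n^{o(\sqrt k)}$, and to $1$ exactly when $d=n^{\omega(\sqrt k)}$ (Theorem 3.3).
- **An ordinal impossibility.** Up to dimension $2^{\sqrt k}$, the same barrier holds if the metric only has to put tasks in the right order (Theorem 3.4). No choice of gain, discount, clipping or rescaling avoids it.
- **An optimal simple metric.** It follows that the expected best of $k$ independent samples is asymptotically optimal among all metrics of polynomial dimension.

## 2 Related works

**Metrics for rankers.** White et al. (2021) compare NAS predictors empirically. NDCG is due to Järvelin and Kekäläinen (2002). Chen and Karger (2006) observed that finding at least one relevant item calls for a diverse list.

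**Dimension of convex surrogates.** Calauzènes et al. (2012) ruled out calibrated convex scoring losses for several ranking metrics. Ramaswamy and Agarwal (2016) studied the dimension that calibration requires. Finocchiaro et al. (2020) studied the dimension of embeddings, which are surrogates whose Bayes risk equals that of the target. Fidelity is an approximate form of this equality. Exact lower bounds need not survive approximation: for the Jaccard loss, M. Zhang (2026) shows that exponential dimension drops to polynomial at any fixed tolerance. Our bound holds at every constant ratio above $1-1/e$.

**Maximum coverage.** With binary relevance, choosing a shortlist is maximum $k$-coverage. Beating $1-1/e$ is NP-hard (Feige, 1998), and under Gap-ETH the exponent of the running time must be linear in $k$ (Manurangsi, 2020). These results do not bound dimension, because a low-dimensional convex problem need not be tractable. The closest unconditional work is by Feldman et al. (2017). They derive dimension bounds for bounded or Lipschitz relaxations of constraint satisfaction from statistical query bounds. We know of no earlier dimension threshold for coverage at $1-1/e$.

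**Techniques.** Concave objectives built from independent sampling are known (Dughmi, 2011), and are used in pass@$k$ training (Walder and Karkhanis, 2025). Our high-dimensional metrics add the Chebyshev approximation of Linial and Nisan (1990). The lower bounds start from a dual polynomial for OR in the style of Špalek (2008) and Bun and Thaler (2013). The passage from degree to dimension follows the idea of the pattern matrix method (Sherstov, 2011), and the ordinal bound uses the transform of Forster (2002). The main new ingredient is the compound Poisson construction of Lemma B.2.

## 3 Fidelity: a criterion for ranking metrics

### 3.1 Problem formulation

The architectures are $[n]=\{1,\dots,n\}$. Their relevance scores form a vector $r$ in a fixed finite set $\mathcal Y$ with $\{0,1\}^n\subseteq\mathcal Y\subset[0,1]^n$. A *shortlist* $s\in[n]^k$ achieves
$$\mathrm{TopK}(s;r)=\max_{i\le k}r_{s_i}.$$
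A *task* is a distribution $P$ on $\mathcal Y$. It describes what the ranker does not know about the scores. The best achievable performance is
$$\mathrm{OPT}(P)=\max_s\mathbb E_{r\sim P}\,\mathrm{TopK}(s;r).$$
A task is *binary* if it is supported on $\{0,1\}^n$.

A *metric of dimension $d$* consists of a nonempty convex set $U\subseteq\mathbb R^d$ of ranker outputs and a function $M:U\times\mathcal Y\to\mathbb R$ that is concave in its first argument. Its optimal value is
$$V(P)=\sup_{u\in U}\mathbb E_{r\sim P}M(u;r).$$
The dependence on $r$ is arbitrary, and so is the network that produces $u$.

The negated squared, RankNet and softmax losses have $d=n$. NDCG with any gain and discount is linear in the vector of discounts assigned to the architectures. Taking $U$ to be the convex hull of these vectors gives $d=n$ and leaves $V$ unchanged. Likewise, Kendall's tau has $d=\binom n2$. Any sum of terms that each involve the positions of at most $t$ architectures has $d\le n^{2t}$.

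### 3.2 Fidelity

**Definition 3.1.** A metric has *fidelity* $\alpha\ge0$ if $\alpha V(P)\le\mathrm{OPT}(P)\le V(P)$ for every task $P$. Let $\alpha^*(n,k,d)$ be the supremum of the fidelities of metrics of dimension $d$.

The function $\alpha^*$ is nondecreasing in $d$. Fidelity expresses the first two requirements of the introduction, by a standard minimax argument (compare Feige et al., 2016).

**Lemma 3.2.** *A metric has fidelity $\alpha$ if and only if both of the following hold.*

1. *For each $u\in U$ there is a random shortlist $s$ with $\mathbb E\,\mathrm{TopK}(s;r)\ge\alpha M(u;r)$ for all $r$.*
2. *For each shortlist $s$ and each $\eta>0$ there is $u_s\in U$ with $M(u_s;r)\ge\mathrm{TopK}(s;r)-\eta$ for all $r$.*

NDCG has low fidelity. If one known architecture is relevant, then $V=\mathrm{OPT}=1$. If one uniformly random architecture is relevant, then $V\ge1/\log_2(n+1)$ but $\mathrm{OPT}=k/n$. So no multiple of NDCG has fidelity above $k\log_2(n+1)/n$.

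Truncation at position $k$ does not repair this. Take $k$ disjoint groups of $k$ architectures, and make one uniformly random group relevant. Truncated NDCG then has $V=1/k$ while $\mathrm{OPT}=1$, so its multiples have fidelity at most $1/k$.

### 3.3 Theoretical analysis

For $\gamma>0$ define
$$\underline\alpha(\gamma)=\liminf_{k\to\infty}\inf_{n\ge k^3}\alpha^*\big(n,k,\lfloor n^{\gamma\sqrt k}\rfloor\big),\qquad
\overline\alpha(\gamma)=\limsup_{k\to\infty}\sup_{n\ge k^3}\alpha^*\big(n,k,\lfloor n^{\gamma\sqrt k}\rfloor\big).$$

**Theorem 3.3.** *For all $n$ and $k$, $\alpha^*(n,k,n)\ge1-(1-1/k)^k$. There is an absolute constant $C$ such that, for every $\gamma>0$,*
$$1-\frac1e<\underline\alpha(\gamma)\le\overline\alpha(\gamma)<1,\qquad
\overline\alpha(\gamma)\le1-\frac1e+C\gamma^{2/3},\qquad
\underline\alpha(\gamma)\ge\tanh^2\gamma .$$

By monotonicity in $d$, along any sequence with $k\to\infty$ and $d\ge n\ge k^3$,
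$$\alpha^*\to1-\frac1e\iff\frac{\log_nd}{\sqrt k}\to0,\qquad\qquad
\alpha^*\to1\iff\frac{\log_nd}{\sqrt k}\to\infty .$$
In particular, the least dimension for any fixed fidelity in $(1-1/e,1)$ is $n^{\Theta(\sqrt k)}$.

The hard tasks are binary, so the theorem is also an integrality gap for maximum coverage. Each $M(u;r)$ may be the value of an arbitrarily large convex program with variables private to $r$. Only the $d$ shared variables are counted.

Fidelity puts the metric on the same scale as $\mathrm{TopK}$. In practice, metric values are often only compared with each other. The barrier remains in that case.

**Theorem 3.4.** *For every $\varepsilon>0$ there is $k_0$ such that the following holds for $k\ge k_0$ and $n\ge k^9$. For every metric of dimension $d\le2^{\sqrt k}$ there are binary tasks $P$ and $P'$ with*
$$\mathrm{OPT}(P')=1,\qquad\mathrm{OPT}(P)\le1-\frac1e+\varepsilon,\qquad V(P)\ge V(P').$$

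The constant $1-1/e$ cannot be lowered, by the first statement of Theorem 3.3. All proofs are in Appendix B.

## 4 Optimal metrics and hard tasks

### 4.1 Sampling metrics

Let the ranker output a probability vector $u$ on $[n]$, and draw $k$ architectures independently from it. The expected best score is
$$M_0(u;r)=\int_0^1\Big[1-\Big(1-\sum_{i:\,r_i>\tau}u_i\Big)^k\Big]d\tau .$$
This is concave in $u$. After rescaling, it has fidelity $1-(1-1/k)^k$.

A larger output can describe a correlated batch of $t$ architectures through its moments of order $D$. Drawing $\lfloor k/t\rfloor$ independent batches gives the following bound.

**Theorem 4.1.** *For integers $1\le t\le k$ and $D\ge1$,*
$$\alpha^*(n,k,n^D)\ge1-(1-\rho t/k)^{\lfloor k/t\rfloor},$$
*where $\rho=1$ if $t=1$ and $\rho=\tanh^2(D/\sqrt t)$ otherwise.*

### 4.2 Hidden duplicates

In our hard tasks, the architectures fall into $\Theta(k)$ hidden classes, called colors. Architectures of one color are equally good. A small random set $R$ of colors is relevant, and no shortlist meets $R$ with probability much above $1-1/e$.

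We construct one random shortlist that spends a small part of its budget on repeated colors. For each $R$, we then construct another random shortlist that almost always meets $R$. The two have the same color distribution on any $D$ positions, with $D$ a small multiple of $\sqrt k$.

When the coloring is random, no embedding of shortlists in dimension $n^{D/10}$ separates the two averages. A single output is therefore, for almost every $R$, close to an average of outputs that succeed on $R$. Concavity forces the metric to rate it as nearly perfect.

## 5 Conclusion

For large budgets, a concave metric can track top-$k$ performance within $1-1/e$ using one number per architecture. Any constant improvement costs dimension $n^{\Theta(\sqrt k)}$.

The results are asymptotic in $k$ and worst-case over tasks. They concern metrics whose value is informative, and do not exclude a loss whose minimizer decodes well while its value says nothing. The high-dimensional metrics are not claimed to be computationally efficient. The exact values of $\underline\alpha(\gamma)$ and $\overline\alpha(\gamma)$ remain open.

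## A Definitions of notations

| Symbol | Meaning |
|---|---|
| $n,\ k,\ d$ | Number of architectures, budget, output dimension |
| $D$ | Polynomial degree |
| $m,\ b$ | Number of colors, number of relevant colors |
| $(x)_j$ | Falling factorial $x(x-1)\cdots(x-j+1)$ |
| $\sigma_+,\ \sigma_-$ | Positive and negative parts, $\sigma=\sigma_+-\sigma_-$ |
| $\langle x\rangle$ | Unit point mass at $x\in\mathbb N^m$, where $0\in\mathbb N$ |

Asymptotic notation refers to $k\to\infty$ with $\gamma,\varepsilon,a,b$ fixed. It is uniform in $n$ and in the metric.

## B Proofs of theorems in Sections 3 and 4

We use three published results.

**Minimax** (Fan et al., 1957). For finitely many real concave functions $g_r$ on a nonempty convex set,
$$\sup_u\min_rg_r(u)=\min_P\sup_u\mathbb E_{r\sim P}\,g_r(u).\tag{1}$$

**John (1948).** A convex body in $\mathbb R^d$ has an invertible affine image that contains the unit ball and lies in the concentric ball of radius $d$.

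**Forster (2002).** Suppose a finite family of at least $d'$ vectors $x_s\in\mathbb R^{d'}$ has every $d'$ members linearly independent. Then there is an invertible $A$ such that the vectors $v_s=Ax_s/\|Ax_s\|$ satisfy $\mathbb E_s\,v_sv_s^\top=\mathrm{Id}/d'$ for uniform $s$.

### B.1 Proofs of Lemma 3.2 and Theorem 4.1

*Proof of Lemma 3.2.* Averaging the two conditions over $P$ gives the two inequalities of Definition 3.1.

Conversely, assume fidelity $\alpha$. For condition 1, fix $u$ and apply (1) to the functions $\mu\mapsto\mathbb E_{s\sim\mu}\mathrm{TopK}(s;r)-\alpha M(u;r)$, where $\mu$ ranges over the compact set of distributions on shortlists. For condition 2, fix $s$ and apply (1) to $u\mapsto M(u;r)-\mathrm{TopK}(s;r)$. In both cases the right side of (1) is nonnegative. ∎

*Proof of Theorem 4.1.* We first find a polynomial $q$ of degree at most $D$ with $q(0)=0$ and $\rho\le q(j)\le1$ for $1\le j\le t$. For $t=1$ take $q(j)=j$. Otherwise let $T_D$ be the Chebyshev polynomial, and put
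$$H=T_D\Big(\frac{t+1}{t-1}\Big),\qquad q(j)=\frac{H-T_D\big(\frac{t+1-2j}{t-1}\big)}{H+1}.$$
We have $H=\cosh\big(D\ln\frac{\sqrt t+1}{\sqrt t-1}\big)\ge\cosh(2D/\sqrt t)$. So on $[1,t]$ the values of $q$ lie between $(H-1)/(H+1)\ge\rho$ and $1$.

For $y\in[n]^t$ let $\chi_y\in\mathbb N^n$ count its entries, and let $U=\operatorname{conv}\{\chi_y^{\otimes D}\}\subset\mathbb R^{n^D}$. The coordinates of $\chi_y$ sum to $t$. Hence, for each $A\subseteq[n]$, there is a linear function $h_A$ with $h_A(\chi_y^{\otimes D})=q\big(\sum_{i\in A}\chi_y(i)\big)$. It maps $U$ into $[0,1]$. With $g=\lfloor k/t\rfloor$, define the concave function
$$M_0(u;r)=\int_0^1\Big[1-\big(1-h_{\{i:\,r_i>\tau\}}(u)\big)^g\Big]d\tau .$$

Any $u\in U$ equals $\mathbb E\chi_y^{\otimes D}$ for some random $y$, and this $y$ meets $A$ with probability at least $h_A(u)$. Concatenate $g$ independent copies and pad to length $k$. The resulting shortlist has expected score at least $M_0(u;r)$.

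Conversely, given $s$, let $y$ be its restriction to $t$ uniformly random distinct positions, and set $u_s=\mathbb E\chi_y^{\otimes D}$. If $s$ meets $A$, then $h_A(u_s)\ge\rho t/k$. Thus $M_0(u_s;r)\ge\alpha\,\mathrm{TopK}(s;r)$ with $\alpha=1-(1-\rho t/k)^g$. By Lemma 3.2, $M_0/\alpha$ has fidelity $\alpha$. ∎

### B.2 Dual witnesses

Fix constants $\kappa$ and $0<\delta\le1/4$. A *$(\kappa,\delta)$-witness of degree $D=D(k)$* is a real function $\omega$ on $\{0,\dots,\lfloor\delta k\rfloor\}$, given for all large $k$, with two properties.

- We have $\omega(0)=-1$, and $\sum_\ell\omega(\ell)q(\ell)=0$ for every polynomial $q$ of degree at most $D$.
- For some $\theta=\Theta(1/D)$, we have $\sum_\ell\ell e^{\theta\ell}\omega_+(\ell)\le\kappa$ and $\sum_\ell e^{\theta\ell}|\omega(\ell)|=O(1)$.

**Lemma B.1.**

*(a) If $a\ge4$ is an integer and $a^3D^2\le k$, there is a $(1+8/a,\,1/a)$-witness of degree $D$.*

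*(b) If $D\to\infty$ and $D=O(\sqrt k)$, there is a $(\kappa,1/4)$-witness of degree $D$ for some constant $\kappa$.*

*Proof.* (a) Take the nodes $Z=\{0,1,a\}\cup\{a^2j^2:1\le j\le D\}$, all at most $k/a$. On $Z$, let $\omega(\ell)$ be proportional to $\prod_{y\in Z\setminus\{\ell\}}(\ell-y)^{-1}$, with $\omega(0)=-1$. Set $\omega=0$ elsewhere. This is a divided difference on $D+3$ nodes, so it annihilates polynomials of degree at most $D$. Its signs alternate, so $\omega(a)<0$. For $\ell\in Z\setminus\{0\}$,
$$|\omega(\ell)|=\prod_{y\in Z\setminus\{0,\ell\}}\frac{y}{|y-\ell|}.\tag{2}$$

Set $\theta=1/(2a^2D)$. Then $e^\theta|\omega(1)|\le e^\theta(1-1/a-2/a^2)^{-1}\le1+3/a$. For $\ell=a^2j^2$, formula (2) gives
$$|\omega(\ell)|=\frac1{\ell-1}\cdot\frac a{\ell-a}\cdot\frac{2\,(D!)^2}{(D-j)!\,(D+j)!}.$$
The last factor equals $2\prod_{i=1}^j\big(1-\frac j{D+i}\big)\le2e^{-j^2/(2D)}=2e^{-\theta\ell}$. Therefore
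$$\ell e^{\theta\ell}|\omega(\ell)|\le\frac3{aj^2}.\tag{3}$$
Summing gives $\sum_\ell\ell e^{\theta\ell}\omega_+(\ell)\le1+8/a$. Also $|\omega(a)|\le\sum\omega_-=\sum\omega_+\le3$, which gives the remaining bound.

(b) Let $\omega$ be the function above for $a=4$, supported on $[0,L]$ with $L=16D^2$. By (2) and (3), it converges in $\ell_1$ to some $\omega_\infty$ as $D\to\infty$. The power series $\psi(x)=\sum_\ell\omega_\infty(\ell)x^\ell$ has $\psi(0)=-1$, so its zeros in the unit disc are isolated. Choose a constant $p\in(0,1)$ with $\psi(1-p)\ne0$ and $pL\le k/4$ for all large $k$.

Let $H_\ell$ be the law of the size of the intersection of $[\ell]$ with a uniform $\lfloor pL\rfloor$-subset of $[L]$. Put $\tilde\omega=\sum_\ell\omega(\ell)H_\ell$, which is supported on $[0,k/4]$. The $j$th factorial moment of $H_\ell$ is a constant multiple of $(\ell)_j$, so $\tilde\omega$ annihilates polynomials of degree at most $D$.

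Since $H_\ell$ is supported on $[0,\ell]$, the bounds in (a) give $\sum_\ell(1+\ell)e^{\theta\ell}|\tilde\omega(\ell)|=O(1)$. Finally, $\tilde\omega(0)\to\psi(1-p)\neq0$. So $-\tilde\omega/\tilde\omega(0)$ is a witness. ∎

### B.3 Color counts with matching moments

Fix a witness and let $\lambda=\sum\omega_+=\sum\omega_-$, so that $1\le\lambda\le\kappa$. Fix an integer $b>\kappa/(1-2\delta)$, and set
$$m=\Big\lfloor\frac{b(1-2\delta)k}\kappa\Big\rfloor,\qquad\beta=1-\Big(1-\frac\kappa{b(1-2\delta)}\Big)^b .$$
From now on, $R$ ranges over the $b$-subsets of $[m]$. Any set of at most $k$ colors meets at most a fraction
$$1-\binom{m-k}b\Big/\binom mb=\beta+o(1)\tag{4}$$
of them.

For $x\in\mathbb N^m$ write $|x|=\sum_cx_c$. We work with signed measures $\sigma$ on $\mathbb N^m$ for which $\|\sigma\|_\theta=\sum_x|\sigma(x)|e^{\theta|x|}$ is finite. They form a commutative Banach algebra under convolution, with unit $1=\langle0\rangle$. Products and exponentials of measures are taken in this algebra. We write $\|\sigma\|=\sum_x|\sigma(x)|$.

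Call $\sigma$ *null* if it integrates every polynomial of degree at most $D$ to zero. Translation preserves degree, so any multiple of a null measure in the algebra is null.

With $\mathbf e_c$ the $c$th unit vector, define
$$X_c=\frac1b\sum_{\ell\ge1}\omega_+(\ell)\langle\ell\mathbf e_c\rangle,\qquad Y_c=\frac1b\sum_{\ell\ge1}\omega_-(\ell)\langle\ell\mathbf e_c\rangle,$$
and put $X_R=\sum_{c\in R}X_c$ and $Y_R=\sum_{c\in R}Y_c$. These have masses $\lambda$ and $\lambda-1$. The measure
$$X_R-1-Y_R=\frac1b\sum_{c\in R}\sum_{\ell\ge0}\omega(\ell)\langle\ell\mathbf e_c\rangle$$
is null and supported on $\{|x|\le\delta k\}$. Our base distribution is the compound Poisson law
$$\nu=\prod_{c=1}^m\exp(X_c-\lambda/b).$$

**Lemma B.2.** *For each $R$ there are a probability measure $\nu_R$ and a signed measure $G_R$ such that:*

1. *every $x$ in the support of $\nu_R$ has a nonzero coordinate in $R$;*
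2. *$\nu-\nu_R=(X_R-1-Y_R)\,G_R$, so this difference is null;*
3. *$\|\nu\|_\theta$, $\|\nu_R\|_\theta$ and $\|G_R\|_\theta$ are $O(e^{\theta(1-2\delta)k})$.*

*Proof.* Let $\pi_R=\prod_{c\notin R}\exp(X_c-\lambda/b)$, so that $\nu=e^{-\lambda}\pi_Re^{X_R}$. Define
$$\nu_R=e^{1-\lambda}\,\pi_R\Big(X_R+\sum_{j\ge2}\frac{Y_R^j}{j!}\Big).$$
This measure is nonnegative, and its mass is $e^{1-\lambda}(\lambda+e^{\lambda-1}-\lambda)=1$. Each term contains a factor $X_R$ or $Y_R$, which proves property 1.

We can rewrite it as $\nu_R=e^{-\lambda}\pi_R\big(e^{1+Y_R}+e\,(X_R-1-Y_R)\big)$. So property 2 holds with
$$G_R=e^{-\lambda}\pi_R\Big(\int_0^1e^{tX_R+(1-t)(1+Y_R)}\,dt-e\Big).$$

For property 3, the inequality $e^y-1\le ye^y$ gives
$$\|\exp(X_c-\lambda/b)\|_\theta=\exp\Big(\frac1b\sum_\ell\omega_+(\ell)(e^{\theta\ell}-1)\Big)\le e^{\theta\kappa/b}.$$
Thus $\|\nu\|_\theta$ and $\|\pi_R\|_\theta$ are at most $e^{\theta\kappa m/b}\le e^{\theta(1-2\delta)k}$. The other factors have bounded norm, because $X_R$ and $Y_R$ do. ∎

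### B.4 From degree to dimension

Let $N\ge2$ satisfy $kmN\le n$. Fix disjoint blocks $B_1,\dots,B_k\subseteq[n]$ of size $mN$, and let $\mathcal S=B_1\times\dots\times B_k$. A *coloring* $z$ splits each block into $m$ classes of size $N$, labelled by $[m]$. We choose it uniformly and independently in each block.

Let $r^R$ be the indicator vector of the architectures whose color is in $R$. A shortlist *hits* $R$ if $\mathrm{TopK}(s;r^R)=1$. By (4), every shortlist in $[n]^k$ hits at most a fraction $\beta+o(1)$ of the sets $R$.

Given $z$ and $x\in\mathbb N^m$ with $|x|\le k$, draw a shortlist as follows.

1. Arrange $x_c$ copies of each color $c$, and $k-|x|$ blanks, in uniformly random order.
2. Replace the blanks by independent uniform colors, giving a word $w\in[m]^k$.
3. Independently for each $i$, draw $s_i$ uniformly from class $w_i$ of $B_i$.

For a signed measure $\sigma$, put $\sigma^z=\sum_{|x|\le k}\sigma(x)\,\mathrm{Law}(s\mid x,z)$. Then $1^z$ is uniform on $\mathcal S$, and $\nu_R^z$ is supported on shortlists that hit $R$.

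**Lemma B.3.** *Let $F$ map $\mathcal S$ into the unit ball of a Euclidean space, and suppose $F$ does not depend on $z$. If $\sigma$ is null, then*
$$\Big(\mathbb E_z\Big\|\int F\,d\sigma^z\Big\|^2\Big)^{1/2}\le\max\Big\{\|\sigma\|\,(N-1)^{-D/2},\ \sum_{|x|>k}|\sigma(x)|\,(2m|x|)^D\Big\}.$$

*Proof.* Let $\bar\sigma=\sum_{|x|\le k}\sigma(x)\,\mathrm{Law}(w\mid x)$, and let $\bar\sigma_I$ be its marginal on a set $I$ of positions. Given $x$, a pattern $w_I$ has probability
$$p(x)=\frac1{(k)_{|I|}}\sum_{J\subseteq I}m^{-|J|}\,(k-|x|)_{|J|}\prod_c(x_c)_{\#\{i\in I\setminus J:\ w_i=c\}},$$
where $J$ is the set of blank positions. This is a polynomial of degree at most $|I|$, and $|p(x)|\le(2|x|)^{|I|}$ when $|x|>k$. If $|I|\le D$, nullity gives $\bar\sigma_I(w_I)=-\sum_{|x|>k}\sigma(x)p(x)$. Hence
$$\|\bar\sigma_I\|_1\le\sum_{|x|>k}|\sigma(x)|(2m|x|)^D\qquad(|I|\le D).\tag{5}$$
For every $I$ we also have $\|\bar\sigma_I\|_1\le\|\sigma\|$.

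For a function $f$ on one block, let $\bar f(c)$ be its average on class $c$. Suppose $f$ and $f'$ have mean zero under the uniform measure on the block. Then $\mathbb E_z\bar f(c)=0$, and sampling without replacement gives
$$\mathbb E_z\,\bar f(c)\bar f'(c')=\mathbb E[ff']\;\Gamma_{cc'},\qquad\Gamma_{cc'}=\frac{m\mathbf 1\{c=c'\}-1}{mN-1}.$$
The operator norm of $\Gamma$ is $m/(mN-1)\le1/(N-1)$.

On each block choose an orthonormal basis that contains the constant $1$. Let $\phi=f_1\otimes\dots\otimes f_k$ be a product basis function, nonconstant exactly on the positions in $I$. Then $\int\phi\,d\sigma^z=\sum_w\bar\sigma(w)\prod_i\bar f_i(w_i)$. By independence of the blocks, these random variables are orthogonal for distinct $\phi$, and
$$\mathbb E_z\Big(\int\phi\,d\sigma^z\Big)^2=\bar\sigma_I^\top\,\Gamma^{\otimes I}\,\bar\sigma_I\le(N-1)^{-|I|}\,\|\bar\sigma_I\|_1^2 .$$
Expand $F$ in this basis. The squared norms of its coefficients sum to at most one. Now use (5) when $|I|\le D$, and $\|\bar\sigma_I\|_1\le\|\sigma\|$ otherwise. ∎

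### B.5 Proof of Theorem 3.3

**Achievability.** Theorem 4.1 with $t=D=1$ gives the first statement. For a fixed integer $g\ge1$, take $t=\lfloor k/g\rfloor$ and $D=\lfloor\gamma\sqrt k\rfloor$. This gives
$$\underline\alpha(\gamma)\ge1-(1-\rho_g/g)^g,\qquad\rho_g=\tanh^2(\gamma\sqrt g)\ge1-4e^{-2\gamma\sqrt g}.$$
The case $g=1$ is $\underline\alpha(\gamma)\ge\tanh^2\gamma$. For large $g$ we have $g\ln(1-\rho_g/g)\le-\rho_g-\rho_g^2/(2g)<-1$, so $\underline\alpha(\gamma)>1-1/e$.

**Impossibility.** Let $D=\lceil10\gamma\sqrt k\rceil$. We show that any $(\kappa,\delta)$-witness of degree $D$ gives
$$\overline\alpha(\gamma)\le1-\exp\Big(-\frac\kappa{1-2\delta}\Big).\tag{6}$$

This suffices. Lemma B.1(b) then gives $\overline\alpha(\gamma)<1$. For small $\gamma$, Lemma B.1(a) applies with $a=\lfloor(11\gamma)^{-2/3}\rfloor\ge4$. It has $\kappa/(1-2\delta)\le1+20/a$, so $\overline\alpha(\gamma)\le1-1/e+8/a$. Enlarging $C$ covers the remaining $\gamma$.

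*Step 1: enforce the budget exactly.* Let $\nu'$ be the restriction of $\nu$ to $\{|x|\le k\}$. Let $G_R'$ be the restriction of $G_R$ to $\{|x|\le(1-\delta)k\}$. Then $\Delta_R=(X_R-1-Y_R)G_R'$ is null and supported on $\{|x|\le k\}$. By Lemma B.2,
$$\|\nu'-\nu\|+\|\nu'-\Delta_R-\nu_R\|=O(e^{-\theta\delta k})=e^{-\Omega(\sqrt k)}.$$

Put $\zeta=\sum_R(\nu'-\Delta_R)_-$. Since each $\nu_R$ is nonnegative, $\|\zeta\|\le m^be^{-\Omega(\sqrt k)}=o(1)$. Define
$$\mu=\frac{\nu'+\zeta}{\|\nu'+\zeta\|},\qquad\mu_R=\frac{\nu'-\Delta_R+\zeta}{\|\nu'+\zeta\|}.$$
Both are probability measures on $\{|x|\le k\}$, because $\Delta_R$ has total mass zero. Their difference is null, and $\|\mu_R-\nu_R\|=o(1)$. So a shortlist drawn from $\mu_R^z$ hits $R$ with probability $1-o(1)$, uniformly in $z$ and $R$.

*Step 2: choose the coloring.* Consider a metric with fidelity $\alpha$ and dimension $d\le n^{\gamma\sqrt k}\le n^{D/10}$. Take the points $u_s$, $s\in\mathcal S$, from Lemma 3.2 with $\eta=1/k$, and let $K\subseteq U$ be their convex hull. By concavity, $M(\cdot\,;r)\ge-\eta$ on $K$ for every $r$. By John's theorem, we may choose coordinates on the affine hull of $K$ so that $K$ contains the unit ball and lies in the ball of radius $d$.

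Take $N=\lfloor n/(km)\rfloor$. Since $km=O(n^{2/3})$, we have $N-1\ge n^{1/4}$ for large $k$. Put $y_R=\int u_s\,d(\mu-\mu_R)^z$. Apply Lemma B.3 with $F(s)=u_s/d$. The second term of the maximum vanishes, so
$$\mathbb E_z\|y_R\|^2\le4d^2n^{-D/4}\le4n^{-D/20}.$$
Average over $R$ and apply Markov's inequality. There is a coloring $z$ for which $\|y_R\|\le\eta$ for all but an $o(1)$ fraction of the sets $R$. Fix this coloring.

*Step 3: one output is rated highly for almost every $R$.* Let $u=(1-\eta)\int u_s\,d\mu^z$, which lies in $K$. For every $R$,
$$u=(1-\eta)\int u_s\,d\mu_R^z+\eta\cdot\frac{(1-\eta)y_R}\eta .$$
If $\|y_R\|\le\eta$, the point $(1-\eta)y_R/\eta$ lies in $K$. Concavity and Step 1 then give $M(u;r^R)\ge1-o(1)$. For the other $R$ we have $M(u;r^R)\ge-\eta$.

Let $P$ be uniform on the vectors $r^R$. Then $V(P)\ge1-o(1)$, while $\mathrm{OPT}(P)\le\beta+o(1)$ by (4). Hence $\alpha\le\beta+o(1)$, and so $\overline\alpha(\gamma)\le\beta$. Letting $b\to\infty$ proves (6). ∎

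### B.6 Proof of Theorem 3.4

Here the metric may penalize a miss arbitrarily heavily, so an approximate decomposition is not enough. We need an exact one.

**Lemma B.4.** *Let $\varepsilon>0$, let $k$ be large, and let $n\ge k^9$ and $d\le2^{\sqrt k}$. For any points $u_s\in\mathbb R^d$, $s\in[n]^k$, there are a point $u$ and a task $P$, uniform on a subset of $\{0,1\}^n$, such that $\mathrm{OPT}(P)\le1-1/e+\varepsilon$ and*
$$u\in\operatorname{conv}\{u_s:\mathrm{TopK}(s;r)=1\}\quad\text{for every }r\text{ in the support of }P.$$

*Proof.* It suffices to treat points in general position. Indeed, approximate the given points by such configurations. Along a subsequence the task is constant and $u$ converges, and the conclusion passes to the limit.

Set $D=\lceil\sqrt k/(\ln k)^{2/3}\rceil$ and use the witness of Lemma B.1(a). Fix $a$ and $b$ so large that $\beta<1-1/e+\varepsilon$. Take $N=k^6+1$, so that $kmN\le n$ for large $k$. The choice of $D$ gives
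$$d+1=k^{o(D)},\qquad\theta k/(D\ln k)\to\infty.\tag{7}$$
By Forster's theorem, there is an invertible $A$ such that the unit vectors $v_s=A(1,u_s)/\|A(1,u_s)\|$, $s\in\mathcal S$, satisfy $\int v_sv_s^\top\,d1^z=\mathrm{Id}/(d+1)$. They do not depend on $z$.

*Step 1: compare $\nu$ with the unit measure.* Let $\Lambda=m\lambda/b$. Then $\Lambda=\Theta(k)$ and $\Lambda\le k$. With the probability measure $Q=\Lambda^{-1}\sum_cX_c$,
$$\nu=\sum_{j\ge0}e^{-\Lambda}\frac{\Lambda^j}{j!}\,Q^j .$$
We have $Q^j=\sum_i\binom ji(Q-1)^i$, and $(Q-1)^i$ annihilates polynomials of degree less than $i$. So if $\deg q\le D$, then $\int q\,dQ^j$ is a polynomial in $j$ of degree at most $D$.

Interpolate at the nodes $j_0,\dots,j_0+D$, where $j_0=\lfloor\Lambda\rfloor$, and evaluate at $j=0$. This gives $\sigma=\sum_{i=0}^Dc_iQ^{j_0+i}$ with $|c_i|\le(2k)^D$ such that $\sigma-1$ is null.

The Poisson law has mass at least $1/2$ on $[0,2k]$, so its mode $j_0$ has weight at least $1/(4k+2)$. Each of the next $D$ weights is at least half the previous one. For large $k$ we therefore have, pointwise,
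$$|\sigma|\le(4k+2)(4k)^D\,\nu\le k^{2D}\nu.\tag{8}$$

*Step 2: match first and second moments.* Apply Lemma B.3 to the null measures $\sigma-1$ and $\nu-\nu_R$. Their $\theta$-norms are $O(k^{2D}e^{\theta(1-2\delta)k})$. By (7), $t^De^{-\theta t}$ decreases for $t\ge k$. So the second term in that lemma is at most
$$O\big(k^{2D}(2mk)^De^{-2\delta\theta k}\big)\le k^{-3D}.$$
The lemma thus bounds the root mean square by $2k^{-D}$ for $\sigma-1$, and by $2k^{-3D}$ for $\nu-\nu_R$.

Use it with $F=v_s$ and with $F=v_sv_s^\top$ in the Frobenius norm. By Markov's inequality there is a coloring $z$ such that
$$\Big\|\int v_sv_s^\top\,d\sigma^z-\frac{\mathrm{Id}}{d+1}\Big\|=O(k^{-D}),\tag{9}$$
and such that all but an $o(1)$ fraction of the sets $R$ satisfy
$$\Big\|\int v_s\,d(\nu-\nu_R)^z\Big\|+\Big\|\int v_sv_s^\top\,d(\nu-\nu_R)^z\Big\|\le k^{1-3D}.\tag{10}$$
Call these sets *good*.

Put $\xi=k^{-2D}/(4(d+1))$. By (7), $k^{1-3D}<\xi$ for large $k$. By (7), (8) and (9), every unit vector $y$ has $\int(y\cdot v_s)^2\,d\nu^z\ge2\xi$. For good $R$, (10) then gives
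$$\int(y\cdot v_s)^2\,d\nu_R^z\ge\xi.\tag{11}$$

*Step 3: separation.* Let $\bar v=\int v_s\,d\nu^z$ and let $R$ be good. We claim that $\bar v$ lies in the cone generated by $\{v_s:s\in\mathcal S\text{ hits }R\}$.

Otherwise there is a unit vector $y$ with $y\cdot\bar v<0$ and $y\cdot v_s\ge0$ for all these $s$. Then $0\le y\cdot v_s\le1$ on the support of $\nu_R^z$, so (11) gives $\int y\cdot v_s\,d\nu_R^z\ge\xi$. By (10), $y\cdot\bar v>0$, a contradiction.

The measure $\nu^z$ is nonnegative and nonzero, so $A^{-1}\bar v$ is a positive multiple of $(1,u)$ for some $u$. By the claim, $(1,u)$ is a nonnegative combination of the vectors $(1,u_s)$ with $s$ hitting $R$. The first coordinate shows that the combination is convex.

Let $P$ be uniform on $\{r^R:R\text{ good}\}$. By (4), $\mathrm{OPT}(P)\le\beta+o(1)\le1-1/e+\varepsilon$. ∎

*Proof of Theorem 3.4.* The binary tasks with $\mathrm{OPT}=1$ form a nonempty compact set. The function $V$ is lower semicontinuous, being a supremum of linear functions. So it attains its minimum on this set at some task $P'$, where the value $+\infty$ is allowed.

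Fix a real number $t<V(P')$ and a shortlist $s$. Every task supported on $\{r\in\{0,1\}^n:\mathrm{TopK}(s;r)=1\}$ has $\mathrm{OPT}=1$, and hence value at least $V(P')$. By (1), there is $u_s\in U$ with $M(u_s;r)\ge t$ for every such $r$.

Apply Lemma B.4 to these points. The resulting $u$ lies in $U$, and concavity gives $M(u;r)\ge t$ on the support of the resulting task $P$. Thus $V(P)\ge t$ and $\mathrm{OPT}(P)\le1-1/e+\varepsilon$. Only finitely many tasks $P$ can arise, so one of them arises along a sequence $t\uparrow V(P')$. That task satisfies $V(P)\ge V(P')$. ∎
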